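# Learning Equilibrium and the Vickrey Outcome

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that in repeated markets with private values, a learning equilibrium whose threats are no harsher than competition yields the Vickrey outcome at every state without ties. We use this to show that bidding algorithms in learning equilibrium cannot collude in several standard auctions unless they threaten to overbid.

## 1 INTRODUCTION

Agents who meet repeatedly in a market can collude. This is the lesson of the folk theorems (Friedman (1971); Fudenberg, Levine, & Maskin (1994)), of the theory of repeated auctions and pricing (Skrzypacz & Hopenhayn (2004); Aoyagi (2007); Athey & Bagwell (2008)), and of experiments with learning algorithms (Calvano et al. (2020); Banchio & Skrzypacz (2022)). Results in the opposite direction usually restrict the way in which the agents learn (e.g. Hon-Snir, Monderer, & Sela (1998); Deng, Hu, Lin, & Zheng (2022); Nisan & Zerah (2026)). They leave open why a patient agent would agree to learn in that way.

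A *learning equilibrium* (Brafman & Tennenholtz (2004)) meets this objection. It is a profile of algorithms from which no agent wishes to deviate, whichever game in a given class is being repeated. Ashlagi, Monderer, & Tennenholtz (2006), hereafter AMT, added private information and robustness to failures. For repeated first-price auctions they proposed the MaxBid algorithm, under which the strongest bidder ends up paying the second-highest value. One equilibrium, however, does not tell us what the concept predicts. We will see that bid rotation at a vanishing price is also a robust learning equilibrium, enforced by threats to bid at a loss. When the values are known, collusion needs no such threats, since a return to competition is often punishment enough.

We show that in learning equilibrium this punishment sustains nothing. If a deviator can always secure her Vickrey payoff, then at every state without ties the allocation is efficient and every agent makes her Vickrey payment. The market is arbitrary, and so are the monitoring, the communication and the patience of the agents. Only one number per agent, the scale of her values, needs to be unknown to the others.

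The closest earlier work is of three kinds. Hörner & Lovo (2009) describe belief-free equilibria by incentive and individual rationality constraints, and we start from constraints of this type. Miller (2012) shows that ex post incentive constraints on per-period shocks make collusion costly, though they do not eliminate it. Second, McAfee & McMillan (1992) show that for independent priors with a decreasing hazard rate, a cartel without transfers can do no better in expectation than to compete (see also Hartline & Roughgarden (2008)). The first step of our induction is an integration by parts in their spirit, against the improper prior $\prod_i dv_i/v_i$. Third, Pareto improvements of truthful mechanisms have been studied within the Groves class (Guo et al. (2013)) and by comparing sets of participants (Alva & Manjunath (2019)). Repetition allows inefficient time-sharing in which everybody participates, and this is the possibility that we have to exclude.

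Our results fall into three groups. The first, in Section 2, is the general theorem, which also covers approximate equilibria.

The second concerns the first-price auction. There it suffices that the algorithms are *safe*, meaning that they cannot be made to lose money in the long run. The outcome of MaxBid is thus essentially the only outcome of a safe learning equilibrium. In an $\varepsilon$-equilibrium the average error in the price is $O(\varepsilon^{2/3})$, and this exponent is optimal.

The third concerns bidders who never overbid. With fixed values, pay-as-bid auctions force the Vickrey outcome exactly when the feasible sets of winners form a matroid. With changing values, the second-price auction still forces it, while any positive weight on the winner's own bid allows collusion.

## 2 LEARNING EQUILIBRIUM IN REPEATED MARKETS

### 2.1 Repeated Markets with Partial Monitoring and Incomplete Information

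A market has a set of players $N=\{1,\dots,n\}$, $n\ge2$, and a finite set of outcomes $A$. A *state* is a vector $v\in\Omega=(0,1]^n$, and the initial information of player $i$ is $v_i$.

At stage $t$ player $i$ has a *base valuation* $w_i^t:A\to[0,1]$. The profiles $w^t=(w_1^t,\dots,w^t_n)$ are drawn by nature, with a joint law that does not depend on the state or on the play. Each has the same distribution as a fixed random profile $w$. They may be correlated across players and stages, and they may be constant.

The players act simultaneously. A mechanism turns their actions into an outcome $a^t$ and bounded payments $p_i^t\ge0$. The stage payoff of $i$ is
$$v_i\,w_i^t(a^t)-p_i^t .$$

The monitoring devices are arbitrary. Signals may depend on the base valuations, on the past play and on chance, but not directly on the state. The players may also exchange messages and use a mediator. Strategies, which we also call algorithms, may randomize. All maps are Borel.

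Richer classes of games contain classes of this form. Suppose that a player's private type is a whole valuation, or a distribution of valuations, and that each player's type can be scaled down. Then every game in the class is the state $(1,\dots,1)$ of a subclass as above.

The total payoff $U_i(v,f)$ under a profile $f$ is either the normalized discounted sum of the expected stage payoffs, with a common discount factor, or the $\liminf$ of their averages. We refer to the latter as the *limit of means*. Let $y_i(v)$ and $p_i(v)$ be the corresponding averages of $E\,w_i^t(a^t)$ and $E\,p_i^t$ when everybody follows $f$.

The profile $f$ is an *$\varepsilon$-learning equilibrium* if these averages exist and
$$U_i(v,g_i,f_{-i})\le U_i(v,f)+\varepsilon$$
for every state $v$, player $i$ and strategy $g_i$. For $\varepsilon=0$ it is a *learning equilibrium*. Thus, under the limit of means, we add to the definition of AMT the requirement that the averages converge on the equilibrium path. The actions need not converge, and deviations are unrestricted. We abbreviate
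$$U_i(v)=U_i(v,f)=v_iy_i(v)-p_i(v).$$

Following AMT, we call a learning equilibrium *robust* if it remains one when the players and the monitoring devices behave arbitrarily for finitely many initial stages.

### 2.2 The Vickrey Outcome and Competitive Threats

The optimal welfare and the *Vickrey payoff* of player $i$ are
$$W(v)=E\max_{a\in A}\sum_j v_jw_j(a),\qquad \pi_i(v)=W(v)-W(0,v_{-i}).$$
The function $W$ is non-decreasing and 1-Lipschitz in each coordinate.

A state $v$ is *tie-free* if, with probability one, any two outcomes with the same total value $\sum_jv_jw_j(a)$ have the same vector $(w_j(a))_{j\in N}$. At such a state let $y_i^*(v)=E\,w_i(a^*)$, where $a^*$ is an efficient outcome. We say that $f$ *yields the Vickrey outcome* at $v$ if $y_i(v)=y_i^*(v)$ and $U_i(v)=\pi_i(v)$ for all $i$. The payments are then those of the Vickrey–Clarke–Groves (VCG) mechanism.

A profile $f$ has *$\varepsilon$-competitive threats* if
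$$\sup_{g_i}U_i(v,g_i,f_{-i})\ge\pi_i(v)-\varepsilon\qquad\text{for all } v \text{ and } i .$$
For $\varepsilon=0$ we say that it has *competitive threats*. For instance, let the stage mechanism be VCG, and suppose that each player can trigger a permanent reversion of the others to truthful reporting, as in Friedman (1971). Under the limit of means these threats are competitive.

### Example 2.1

*One good is sold at every stage by a first-price auction, and its value to $i$ is $v_i$. As in AMT, the players see the winning bid and the number of players who made it, and they use the limit of means. Divide time into blocks of increasing length. At stage $t$ the player $i\equiv t\pmod n$ bids $1/t$ and the others bid 0. After any unexpected signal everybody bids 1 until the block ends.*

*Player $i$ receives $v_i/n$, and a deviation adds a bounded amount per block. The blocks ignore one another, so this is a robust learning equilibrium. The seller receives nothing.*

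*Now let each player punish by bidding her own value instead. These threats are competitive. The profile is still an equilibrium at every state in which $v_i/n\ge v_i-\max_{j\ne i}v_j$ for all $i$. It fails only when one player is sufficiently stronger than the rest.*

One might try to repair the second profile by colluding when the values are close and competing otherwise. The next theorem shows that no repair exists.

### 2.3 Uniqueness of the Outcome

**Theorem 2.2** *In every repeated market, a learning equilibrium with competitive threats yields the Vickrey outcome at every tie-free state.*

*Moreover, for every tie-free $v$ and every $\eta>0$ there is $\varepsilon>0$ such that every $\varepsilon$-learning equilibrium with $\varepsilon$-competitive threats satisfies*
$$|y_i(v)-y_i^*(v)|\le\eta,\qquad |U_i(v)-\pi_i(v)|\le\eta\qquad\text{for all } i .$$
*This $\varepsilon$ depends only on $v$, $\eta$ and the distribution of $w$.*

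The idea is a conservation law. A player's gain over her Vickrey payoff can increase with her value only if she gets more than her efficient share, and then some other player's gain is decreasing. In logarithmic coordinates, gains can therefore be carried from lower states to higher ones, but they cannot be created. Players with values near zero have almost no gains to supply. This argument controls almost every state, and an induction over faces takes us to the given one.

**Observation 2.3** *(i) Almost every state is tie-free. If $v$ is tie-free and $S\subseteq N$, then $(v_S,z_{N\setminus S})$ is tie-free for almost every $z_{N\setminus S}$. (ii) If $z$ is tie-free, then $\partial W/\partial z_i=y_i^*(z)$ and $\sum_iz_iy_i^*(z)=W(z)$.*

**Proof:** Fix a realization of $w$ and two outcomes whose vectors differ by $\Delta\ne0$. If $\Delta$ has a non-zero coordinate outside $S$, then $\Delta\cdot(v_S,z_{N\setminus S})=0$ only on a null set. Otherwise this product equals $\Delta\cdot v$, which is non-zero for almost every realization. Fubini's theorem gives (i), whose first assertion is the case $S=\emptyset$. At a tie-free $z$ the maximum in the definition of $W$ is almost surely linear near $z$. Dominated convergence gives (ii). $\square$

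**Proof of Theorem 2.2:** Consider an $\varepsilon$-learning equilibrium with $\varepsilon$-competitive threats. At the state $(s,z_{-i})$ player $i$ can act as if she had been told $z_i$. The play then has the same distribution as at $z$. Hence
$$U_i(z)-U_i(s,z_{-i})\le(z_i-s)\,y_i(z)+\varepsilon. \tag{1}$$
Feasibility gives
$$\sum_iz_iy_i(z)\le W(z). \tag{2}$$

Fix a tie-free state $v$. For $x\in[0,\infty)^n$ let $z(x)=(v_1e^{-x_1},\dots,v_ne^{-x_n})$, and define
$$d_i(x)=U_i(z(x))-\pi_i(z(x))+2\varepsilon .$$
The equilibrium and threat conditions give $U_i\ge\pi_i-2\varepsilon$. Payments are non-negative, so $U_i(z)\le z_i$. Therefore
$$0\le d_i(x)\le e^{-x_i}+2\varepsilon. \tag{3}$$

Let $\mathbf e_i$ be the $i$th unit vector and let $h>0$. Apply (1) at $z=z(x)$ with $s=e^{-h}z_i$. Since $1-e^{-h}\le h$, and $\pi_i-W$ does not depend on the $i$th coordinate,
$$d_i(x)-d_i(x+h\mathbf e_i)\le h\,z_iy_i(z)+\varepsilon-\big[W(z(x))-W(z(x+h\mathbf e_i))\big].$$
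The bracket is non-negative, so
$$d_i(x)-d_i(x+h\mathbf e_i)\le h+\varepsilon. \tag{4}$$
Summing over the players instead, and using (2), we get
$$\sum_i\big[d_i(x)-d_i(x+h\mathbf e_i)\big]\le hR_h(x)+n\varepsilon, \tag{5}$$
where
$$R_h(x)=W(z(x))-\frac1h\sum_i\big[W(z(x))-W(z(x+h\mathbf e_i))\big].$$
The function $R_h$ does not depend on the equilibrium, and $|R_h|\le n$. By Observation 2.3(ii), $R_h(x)\to0$ as $h\to0$ whenever $z(x)$ is tie-free.

Now take any sequence of such equilibria with $\varepsilon_k\to0$, and mark their quantities by the superscript $k$. The mechanism, the monitoring and the payoff criterion may vary with $k$. It suffices to prove that $U_i^k(v)\to\pi_i(v)$ and $y_i^k(v)\to y_i^*(v)$. The first assertion of the theorem is the case of a constant sequence.

For $S\subseteq N$ let $Q_S=\{x\ge0:x_j=0\text{ for all }j\in S\}$. We give this face the Lebesgue measure of its free coordinates, and we give the point $Q_N$ mass one.

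**Claim 1:** For every $S\subseteq N$, $j\in S$ and $c\ge0$, the integral of $d_j^k(x+c\,\mathbf e_j)$ over any bounded box in $Q_S$ tends to 0 as $k\to\infty$.

*Proof of Claim 1:* We use induction on $|S|$. The claim is vacuous for $S=\emptyset$. Assume it for $S$, and let $i\in F=N\setminus S$. We prove it for the set $S\cup\{i\}$ and the player $i$. This covers every pair of the next size.

Fix $c\ge0$. For $B>c$ put $b=B^{|F|-1}$ and
$$J_k(B)=\int_{Q_{S\cup\{i\}}\cap[0,B]^n}d_i^k(x+c\,\mathbf e_i)\,dx .$$
Let $c_i=c$, and let $c_l=0$ for the other $l\in F$. Integrate (5) over the box $C\subset Q_S$ with sides $[c_l,B]$, $l\in F$.

The term of a player $j\in S$ is at least $-\int_Cd_j^k(x+h\mathbf e_j)\,dx$. By the induction hypothesis this bound tends to 0 for fixed $h$ and $B$.

The term of a player $l\in F$ telescopes to
$$\int_{C_l^-}d_l^k-\int_{C_l^+}d_l^k ,$$
where $C_l^-$ and $C_l^+$ are obtained from $C$ by replacing its $l$th side with $[c_l,c_l+h]$ and $[B,B+h]$ respectively. By (3), the second integral is at most $hb(e^{-B}+2\varepsilon_k)$ and the first is non-negative. For $l=i$, applying (4) with steps of size at most $h$ shows that the first integral is at least $h\,[J_k(B)-b(h+\varepsilon_k)]$.

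Divide by $h$ and let $k\to\infty$:
$$\limsup_kJ_k(B)\le bh+nbe^{-B}+\int_CR_h(x)\,dx .$$
By Observation 2.3(i), $z(x)$ is tie-free for almost every $x\in C$. Letting $h\to0$, dominated convergence gives
$$\limsup_kJ_k(B)\le nB^{|F|-1}e^{-B}.$$
The left side is non-negative and non-decreasing in $B$, and the right side tends to 0 as $B\to\infty$. Hence the left side is 0 for every $B$. $\square$

For $S=N$ the claim says that $U_i^k(s,v_{-i})\to\pi_i(s,v_{-i})$ for every $i$ and every $s\in(0,v_i]$. In particular $U_i^k(v)\to\pi_i(v)$. For $s<v_i$, (1) now gives
$$\liminf_ky_i^k(v)\ge\frac{W(v)-W(s,v_{-i})}{v_i-s},$$
and the right side tends to $y_i^*(v)$ as $s\uparrow v_i$. By (2), $\sum_iv_iy_i^k(v)\le\sum_iv_iy_i^*(v)$. All the $v_i$ are positive, so $y_i^k(v)\to y_i^*(v)$ for every $i$. $\square$

## 3 LEARNING EQUILIBRIUM IN AUCTIONS

In auctions, competitive threats follow from familiar properties of the individual algorithms. An algorithm is *safe* (cf. Fudenberg & Levine (1995)) if its total payoff is non-negative at every state, against all strategies of the others. It *never overbids* if after every history its bids are at most its current values. Bids lie in $[0,1]$, and a player may abstain.

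We begin with the auction of Example 2.1, under arbitrary monitoring and with ties broken uniformly. Let $v_{(1)}\ge v_{(2)}$ be the two highest values, let $\theta_i=\max_{j\ne i}v_j$, and let $P(v)=\sum_ip_i(v)$ be the revenue. Here $\pi_i(v)=(v_i-\theta_i)^+$, and a state is tie-free when its values are distinct.

**Theorem 3.1** *In the repeated first-price auction, let $f$ be a learning equilibrium of safe algorithms. At every state with distinct values the strongest player wins with frequency one, and $P(v)=v_{(2)}$. Under the limit of means and the monitoring of AMT such an equilibrium exists, and it can be chosen robust.*

**Theorem 3.2** *In the repeated first-price auction, let $\mathbb E$ denote the uniform average over states.*

*(i) For $0<\varepsilon\le1$, every $\varepsilon$-learning equilibrium of safe algorithms satisfies $\mathbb E\,|P(v)-v_{(2)}|\le60\,n^3\varepsilon^{2/3}$.*

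*(ii) For $n=2$ and $0<\varepsilon\le1/8$ there is such an equilibrium with $\mathbb E\,[v_{(2)}-P(v)]\ge\varepsilon^{2/3}/72-2\varepsilon$.*

*(iii) In the model of AMT, where values and bids lie in $\{1,\dots,m\}$ and nobody abstains, every learning equilibrium of safe algorithms satisfies $\mathbb E\,|P(v)-v_{(2)}|\le\frac32n^2$, however large $m$ is.*

Next let $A$ be a family of feasible sets of winners, closed under subsets and containing all singletons. Winning is worth $v_i$ to player $i$. The *pay-as-bid auction* selects, among the players who do not abstain, an inclusion-maximal feasible set with the largest total bid. Winners pay their bids.

**Theorem 3.3** *If $A$ is a matroid, every learning equilibrium of the repeated pay-as-bid auction in which nobody overbids yields the Vickrey outcome at every tie-free state. If $A$ is not a matroid, some such equilibrium is inefficient on a non-empty open set of states.*

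Finally we let values change over time. In a *matroid market* the outcomes are the independent sets of a matroid, and each element belongs to one player. Element $e$ of player $i$ is worth $v_i\xi_e^t\ge0$ to her at stage $t$. She observes this before bidding, and her values add up. Examples are a single good, identical units with decreasing marginal values, and several such markets run side by side.

**Theorem 3.4** *(i) In the repeated VCG auction of a matroid market, every learning equilibrium in which nobody overbids yields the Vickrey outcome at every tie-free state. In particular this holds for the second-price auction.*

*(ii) Let one good be sold to two players, with the winner paying $\alpha$ times her own bid plus $1-\alpha$ times the other bid, where $0<\alpha\le1$ and an absent bid counts as 0. Let the $\xi_i^t$ be independent, equal to 1 with probability $\rho\in(0,\alpha/2)$ and to 0 otherwise. There is a learning equilibrium in which nobody overbids such that, whenever $2/3\le v_1/v_2\le3/2$, both players get more than their Vickrey payoffs and the revenue is at most $2\rho/\alpha$ times the Vickrey revenue.*

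The statements about every equilibrium hold for all monitoring devices and both payoff criteria. The equilibria constructed for Theorems 3.2–3.4 use the limit of means, public bids and one initial public message per player.

For existence in Theorem 3.1 we adapt the idea of MaxBid to a continuum of values.

**MaxBid with Restarts:**

- Divide time into blocks, where block $k$ has $k^2$ stages.
- At the first stage of a block, bid 0.
- After a stage of block $k$ in which you were the only highest bidder, keep your bid. After any other stage raise it by $1/k$, but not above $v_i$.

**Proof of Theorem 3.1:** Abstaining secures 0. If $v_i>\theta_i$, let $i$ bid a constant $b\in(\theta_i,v_i)$. A rival loses at least $b-\theta_i$ whenever he wins, and gets nothing otherwise. Being safe, he wins with frequency zero. Thus $i$ receives $v_i-b$. The threats are competitive, and Theorem 2.2 applies.

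MaxBid with Restarts never overbids, so it is safe. Suppose that everybody uses it. In block $k$ each bid rises at most $k$ times, and once no bid rises, none rises again. After $nk$ stages the bids are therefore constant, and everybody except a sole highest bidder bids her value. If $v_i>\theta_i$, then $i$ is the sole highest bidder. Her bid is at most $\theta_i+1/k$, because she raises it only when it is at most $\theta_i$. If the highest value is shared, everybody bids her value. In both cases the averages converge and $U_i(v)=(v_i-\theta_i)^+$.

Whenever a deviator $i$ wins at a price below $\theta_i$, her strongest rival raises his bid. This happens at most $k$ times in block $k$, so she cannot gain. Failures in finitely many stages affect finitely many blocks, and robustness follows. $\square$

An algorithm is *rational* in the sense of Bowling & Veloso (2001) if it learns to respond optimally to a stationary opponent. We need only that it earns the best-response payoff against independent, identically distributed bids. Every no-regret algorithm does so. The deviation below uses the known advantage of commitment (Xu & Ligett (2018); Deng, Schneider, & Sivan (2019)). Theorem 2.2 shows that no behavior in self-play can make up for it.

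**Corollary 3.5** *In the two-player first-price auction under the limit of means, there is $\varepsilon>0$ such that no pair of rational algorithms is an $\varepsilon$-learning equilibrium.*

**Proof:** The proof of Theorem 3.1 uses safety only against constant bids, so rational algorithms have competitive threats. By Theorem 2.2, for small $\varepsilon$ player 1 gets at most $0.15$ at the state $(1,0.9)$. Let her instead bid 0 or $0.5$ with equal probabilities, independently at each stage. The supremum of player 2's expected stage payoff is $0.45$, while bids of at least $0.5$ give him at most $0.4$. He therefore makes such bids with frequency zero, and player 1 gets at least $0.25$. $\square$

**Announcement profiles:**

Our remaining constructions have a common form. Each player first announces $v_i$. A *plan* prescribes bids as a function of the announcements and the stage. If one player departs from the plan, the others make *threat bids* forever, which are their values unless we specify otherwise. At all remaining histories a player abstains. With fixed values, a deviator gets at most the larger of two amounts: the best payoff from an announcement followed by obedience, and the best stage payoff against the threat bids.

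**Example 3.6** *The restriction to tie-free states is needed. Let $n=3$. If players 2 and 3 announce the same value, player 1 bids 0 and they abstain. Otherwise one player with the highest announcement bids the second-highest one, and the rest abstain. If $v_2=v_3$, player 1 gets the good for free whatever she announces. If player 2 matches the announcement of player 3 she gets 0, which is her Vickrey payoff when the match is truthful. The same holds for player 3. So this is a learning equilibrium of safe algorithms, and $P(v)=0$ whenever $v_2=v_3$.*

**Proof of Theorem 3.2:** Let $y^*$ divide the good equally among the strongest players. Put $\varphi_i=y_i-y_i^*$ and $D_i=U_i-\pi_i$, and let $L=-\sum_iv_i\varphi_i\ge0$ be the welfare loss. Then
$$v_{(2)}-P=L+\sum_iD_i,\qquad\sum_i\varphi_i\le0,\qquad|v_i-\theta_i|\,|\varphi_i|\le L. \tag{6}$$
The last inequality holds because every unit of probability given to $i$ when $v_i<\theta_i$, or withheld from her when $v_i>\theta_i$, loses at least $|v_i-\theta_i|$.

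*Part (i).* Threats are competitive, so $D_i\ge-\varepsilon$. Let $\beta=\varepsilon^{2/3}$ and $\kappa=1/(4n^2)$. Fix $i$ and $v_{-i}$ with $\theta_i<1$, drop the index $i$, and regard everything as a function of $s=v_i$. Let $\ell=\int_0^1L(s)\,ds$, and set $U(s)=D(s)=0$ for $s\le0$. For $s\in(0,1]\setminus\{\theta\}$ and $s'<s$,
$$D(s)-D(s')\le(s-s')\varphi(s)+\varepsilon+(\theta-s')\,\mathbf 1\{s'<\theta<s\}. \tag{7}$$
For $s'>0$ this is (1). For $s'\le0$ it follows from $U(s)\le s\,y(s)$.

Each use of (7) costs $\varepsilon$, so we take long steps far from $\theta$ and short steps near it. With $u=s-\theta$, define
$$\psi(s)=\theta+\frac{u-\beta}{1+\kappa u},\qquad d\mu=\frac{ds}{\beta+\kappa u^2},\qquad\text{so that}\quad s-\psi(s)=\frac{\beta+\kappa u^2}{1+\kappa u}.$$
Direct calculation gives
$$\psi'(s)=\frac{1+\kappa\beta}{(1+\kappa u)^2}=\frac{\beta+\kappa(\psi(s)-\theta)^2}{\beta+\kappa u^2}.$$
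Thus $\psi$ preserves $\mu$, and $\mu[\psi(r),r]$ does not depend on $r\in[0,1]$. Taking $r=\theta$ shows that it lies in $[1-\beta,1]$. Also $\varepsilon\,\mu(\mathbb R)\le7n\beta$. For $s'\ge\psi(s)$, the last term of (7) is at most $\beta$, and it vanishes unless $0<u<\beta$.

Integrate (7), with $s'=\psi(s)$, against $\mu$ over $(0,r]$. The left side telescopes. On the right we use $|1/(1+\kappa u)-1|\le2\kappa|u|$ and (6). This gives
$$\int_{\psi(r)}^rD\,d\mu\le\int_0^r\varphi(s)\,ds+2\kappa\ell+8n\beta. \tag{8}$$

Take $r=1$. Since $D\ge-\varepsilon\ge-\beta$, we obtain $-\int_0^1\varphi\le2\kappa\ell+9n\beta$. Now use the weights
$$\lambda_i=1+\sum_{j\ne i}(1-v_j)=v_i+\sum_j(1-v_j).$$
Each $\lambda_i$ lies in $[1,n]$ and does not depend on $v_i$. By (6), $L\le-\sum_i\lambda_i\varphi_i$. Hence $\mathbb EL\le n^2(2\kappa\,\mathbb EL+9n\beta)$, and so
$$\mathbb EL\le18n^3\beta .$$

For general $r\ne\theta$, (6) and (7) show that $D\ge D(r)-4\beta-2\kappa L(r)$ on $[\psi(r),r]$. Since $D(r)\le1$, the left side of (8) is at least $D(r)-5\beta-2\kappa L(r)$. Thus
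$$D(r)\le\int_0^r\varphi(s)\,ds+2\kappa\ell+2\kappa L(r)+11n\beta .$$
Average over $r$ and $v_{-i}$, and sum over $i$. As $\sum_i(1-v_i)\varphi_i\le L$, we get $\mathbb E\sum_iD_i\le2\,\mathbb EL+11n^2\beta$. Finally $v_{(2)}-P\ge-n\varepsilon$ by (6), so
$$\mathbb E\,|v_{(2)}-P|\le3\,\mathbb EL+11n^2\beta+2n\varepsilon\le60n^3\beta .$$

*Part (ii).* Let $\sigma=\varepsilon^{1/3}$ and $\gamma=1-\sigma^2$. Fix a sequence $(Z_t)$ that is equidistributed in $[-\sigma,\sigma]$. At stage $t$ the plan offers player 1 the price $(1+Z_t)v_2$ and player 2 the price $(1-Z_t)v_1$. Player $i$ bids her price if it is below $\gamma v_i$, and abstains otherwise. They never both bid, because that would imply $\gamma^2>1-Z_t^2\ge\gamma$. Nobody overbids.

Let $Z$ be uniform on $[-\sigma,\sigma]$, and let $\bar U_i=E\,(v_i-(1+Z)v_j)^+$, where $j\ne i$. By Jensen's inequality $\bar U_i\ge\pi_i$, so no deviation gives more than $\bar U_i$. The plan falls short of $\bar U_i$ only when the price lies in $[\gamma v_i,v_i)$, and then by at most $\sigma^2$. This event requires $v_i/v_j\le1/(1-\sigma)\le2$, and its frequency is at most $\sigma^2v_i/(2\sigma v_j)\le\sigma$. Hence $U_i\ge\bar U_i-\varepsilon$, and the profile is an $\varepsilon$-learning equilibrium.

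For $v_j\le1/2$, the integral $\int_0^1(\bar U_i-\pi_i)\,dv_i$ is half the variance of the price, namely $v_j^2\sigma^2/6$. Thus $\mathbb ED_i\ge\sigma^2/144-\varepsilon$, and (6) gives the bound.

*Part (iii).* Here $\sum_i\varphi_i=0$. By bidding 1 or $\theta_i+1$ forever, player $i$ secures $(v_i-\theta_i-1)^+$. Hence $D_i\ge-1$ and $P\le v_{(2)}+1$. Fix $v_{-i}$. Applying (1) to consecutive values gives $U_i(r)\le\sum_{s\le r}y_i(s)$. Also $\sum_{s\le r}y_i^*(s)\le\pi_i(r)+\frac12$. Therefore
$$D_i(r)\le\sum_{s\le r}\varphi_i(s)+\tfrac12. \tag{9}$$
For $r=m$ this gives $-\sum_s\varphi_i(s)\le\frac32$. With $\lambda_i=\sum_{j\ne i}(m-v_j)$ we have $L=-\sum_i\lambda_i\varphi_i$, and so
$$\mathbb EL\le n\cdot\frac3{2m}\cdot\frac{(n-1)(m-1)}2\le\tfrac34n(n-1).$$
Averaging (9) and summing over $i$ gives
$$\mathbb E\sum_iD_i\le\mathbb E\sum_i(m+1-v_i)\varphi_i+\tfrac n2=\mathbb EL+\tfrac n2 .$$
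By (6), $\mathbb E\,|v_{(2)}-P|\le2\,\mathbb EL+\frac n2+2\le\frac32n^2$. $\square$

The last two theorems use a standard property of matroids. For the related role of matroids in the monotonicity of VCG revenue, see Dughmi, Roughgarden, & Sundararajan (2012).

**Observation 3.7** *In a matroid market let $M(b)$ be the largest total bid of an independent set. Then $M(b_i,b_{-i})-M(0,b_{-i})$ is non-increasing in $b_{-i}$.*

Indeed, let $X_s$ and $Y_s$ be the elements of $i$ and of her rivals, respectively, with bids above $s$. By the greedy algorithm the difference equals $\int_0^\infty[\operatorname{rank}(X_s\cup Y_s)-\operatorname{rank}(Y_s)]\,ds$, and rank is submodular.

**Proof of Theorem 3.3:** Counting abstentions as 0, define the critical bid
$$\theta_i(b_{-i})=\max_{a\in A,\ i\notin a}\ \sum_{j\in a}b_j\ -\max_{a\in A,\ i\in a}\ \sum_{j\in a\setminus\{i\}}b_j\ \ge0 .$$
Player $i$ wins if she bids more than this and loses if she bids less. Moreover $\pi_i(v)=(v_i-\theta_i(v_{-i}))^+$. For a matroid, the difference in Observation 3.7 is $(b_i-\theta_i(b_{-i}))^+$, so $\theta_i$ is non-decreasing. Any bid above $\theta_i(v_{-i})$ therefore wins against rivals who do not overbid, and Theorem 2.2 applies.

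For an arbitrary $A$ let $\bar\theta_i(v_{-i})=\max_{0\le b_{-i}\le v_{-i}}\theta_i(b_{-i})$. Consider the plan in which $i$ bids $\bar\theta_i$ if $v_i>\bar\theta_i$ and abstains otherwise. The threat bids against $i$ are the lexicographically first maximizer $b_{-i}$. All players who bid under the plan belong to every efficient set, so they all win. Thus $i$ gets $(v_i-\bar\theta_i)^+$. Neither a false announcement nor a departure gives her more. This is a learning equilibrium in which nobody overbids.

Suppose that $A$ is not a matroid. Then there are $I,J\in A$ with $|J|>|I|$ such that no element of $J\setminus I$ can be added to $I$. Choose them with $|I\setminus J|$ minimal. Since $A$ is closed under subsets, there is $e\in I\setminus J$. Let $H=I\setminus\{e\}$. By minimality, $H$ can be augmented twice from $J$, say by $i$ and $j$. So $H\cup\{e\}$ and $H\cup\{i,j\}$ are feasible, while $H\cup\{e,i\}$ and $H\cup\{e,j\}$ are not.

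Give value 1 to the members of $H$, value $1/4$ to $e$ and $j$, value $1/8$ to $i$, and value 0 to the others. Then $\theta_i=0$, while lowering the bid of $j$ to 0 shows that $\bar\theta_i\ge1/4$. By continuity, $\theta_i<v_i<\bar\theta_i$ at all nearby states. At these states $i$ belongs to every efficient set, and she abstains. $\square$

**Proof of Theorem 3.4:** *Part (i).* A truthful bid $b_i$ in the VCG auction earns $M(b_i,b_{-i})-M(0,b_{-i})$. By Observation 3.7, against rivals who do not overbid its expectation is at least $\pi_i(v)$. Theorem 2.2 applies.

*Part (ii).* Let $K=\alpha/\rho>2$. Call $i$ *active* if $\xi_i^t=1$, which only she observes. Given the announcements, define the thresholds
$$(\tau_1,\tau_2)=\begin{cases}(v_2/K,\ Kv_1)&\text{at odd stages,}\\ (Kv_2,\ v_1/K)&\text{at even stages.}\end{cases}$$
Player 1 has *priority* if $v_1\ge\tau_1$. Otherwise $v_2>\tau_2$, and player 2 has priority. An active player $i$ bids $\tau_i/K$ if she has priority and 0 if she does not. An inactive player abstains. A departure is any action other than abstention or the bid prescribed for an active player. After a departure the rival bids his value whenever he is active, and abstains otherwise. Nobody overbids.

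With priority, an active player wins and gets $v_i-\alpha\tau_i/K=v_i-\rho\tau_i$. Without it, she gets $(1-\rho)v_i$ in expectation. She prefers priority exactly when $v_i\ge\tau_i$, and $\tau_i$ does not depend on her announcement. Hence truthful play earns
$$\rho\max\{v_i-\rho\tau_i,\ (1-\rho)v_i\}$$
at each stage, and no false announcement or misrepresentation of activity earns more. The mean of $\rho\tau_i$ over odd and even stages is at most $\rho Kv_j=\alpha v_j$. Therefore
$$U_i(v)\ge\rho\max\{v_i-\alpha v_j,\ (1-\rho)v_i\}.$$
The right side bounds her expected stage payoff after a departure: a bid below $v_j$ wins only against an inactive rival, and any other bid costs at least $\alpha v_j$ when it wins. Thus a deviator earns at most $T\,U_i(v)+2$ in expectation over $T$ stages, and the profile is a learning equilibrium.

If $2/3\le v_1/v_2\le3/2$, priority alternates. Then
$$P(v)=\frac{\rho^2(v_1+v_2)}{2K},\qquad U_i(v)=\rho v_i-\frac{\rho^2}2\Big(v_i+\frac{v_j}K\Big).$$
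The Vickrey revenue is $\rho^2v_{(2)}$, and $\pi_i(v)=\rho v_i-\rho^2v_{(2)}$. Both claims follow from $K>2$ and $v_{(1)}\le\frac32v_{(2)}$. $\square$

## 4 Scope and Applicability

Our results concern an organizer who supplies algorithms without knowing the agents' values, and who wants them followed whatever the values are. In the first-price auction with fixed values, safety leaves this organizer essentially no choice of outcome. With changing values the format matters. Theorem 3.4 favors the second-price auction, in which truthful bidding is a learning equilibrium for every discount factor. This reverses the classical ranking of Robinson (1985). It agrees with the Q-learning experiments of Banchio & Skrzypacz (2022), although our results say nothing about algorithms that are far from equilibrium.

Theorem 2.2 has three limits. First, each agent's values must be allowed to be arbitrarily small, since the second profile of Example 2.1 is a learning equilibrium on a narrow enough class of states. Second, agents of negligible value must not be paid off. The proof goes through with side payments as long as $U_i(v)=O(v_i)$, but mechanisms that give rebates to losers can dominate VCG (Guo et al. (2013)). Third, the theorem gives no explicit rate at an individual state. Theorem 3.2 determines the rate on average for the first-price auction, and the rate at a given state remains open.
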